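# SHARP DENSITY THRESHOLDS FOR HENIG PROPER QUASI EFFICIENT SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the error must be enlarged for Henig proper quasi efficient solutions to approximate every quasi efficient solution. The error is a continuous, positively homogeneous, compact-valued mapping whose values at nonzero steps lie in the interior of the ordering cone. The objective is cone lower semicontinuous and bounded below on a closed set. For each error we compute two thresholds, one for all problems and one for convex problems. Density holds for enlargement factors above the threshold, with an optimal rate, and examples show that it fails below. For errors of the form $\|u-x\|G$, the worst threshold over $G$ is a Minkowski asymmetry constant of the faces of the polar cone. It equals $p-1$ for polyhedral cones in $\mathbb R^p$, $k-1$ for the semidefinite cone of order $k$, and $1$ exactly for smooth cones. For convex problems in $n$ variables, the first two values become $\min\{n,p-1\}$ and $\min\{n,k-1\}$.

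**Keywords.** Density theorem; Henig proper efficiency; Minkowski asymmetry; Multiobjective optimization; Quasi efficient solution.

## 1. Introduction

A quasi efficient solution in the sense of Loridan [16] is a feasible point that cannot be improved by an amount proportional to the distance travelled. The notion was extended to cone orderings and general error sets in [11], and a proper version was studied by Huerga et al. [14]. Gutiérrez [9] unified these concepts through a set-valued error $C(u,x)$. He showed that one sequence of dilating cones produces all Henig proper quasi efficient solutions, and he proposed the resulting sets as inner approximations of the quasi efficient set [9, Theorems 4.3 and 4.4]. Those theorems give inclusions, but they do not say whether every quasi efficient solution is approached.

For exact solutions, such questions are answered by the density theorems of Arrow, Barankin and Blackwell [1] and Henig [13]; see [6] for recent extensions. For approximate and quasi solutions, the limit results in [9, 10, 14] let the error tend to zero. Ha [12] obtained Ekeland principles for Henig proper minimizers, and Ekeland principles with set-valued perturbations, such as [2], assume a convex perturbation set. We know of no density theorem at a fixed error that covers the nonconvex errors admitted in [9].

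Our purpose is to find the factors $\kappa\ge1$ for which every quasi efficient solution for $C$ is a limit of Henig proper quasi efficient solutions for $\kappa C$. For the errors and problems described in the abstract, we decide every factor other than one explicit threshold. The threshold measures the nonconvexity of the error modulo the tangent cones of the ordering cone at its nonzero points.

One consequence separates two objectives from three. For the Pareto order and errors $\varepsilon\|u-x\|G$, density with two objectives holds for all but countably many $\varepsilon$. With three objectives it can fail on a whole interval of $\varepsilon$, even for a convex problem on a triangle.

Section 2 fixes the setting, and Section 3 defines the thresholds. Section 4 proves the density theorem, constructs the matching examples and discusses the factor $\kappa=1$. Section 5 computes the worst threshold of an ordering cone.

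## 2. Preliminaries

Let $D\subset\mathbb R^p$, $p\ge2$, be a solid, pointed, closed convex cone, with order $\le_D$ and positive polar cone $D^+$. Fix a norm on $\mathbb R^n$, a point $w\in\operatorname{int}D$, and a linear functional $\ell$ that is positive on $D\setminus\{0\}$ and satisfies $\ell(w)=1$. We consider the problem
$$\operatorname{Min}\{f(x):x\in S\},\tag{P}$$
where $\emptyset\ne S\subset\mathbb R^n$ and $f:S\to\mathbb R^p$.

The function $f$ is $D$-lsc [4] if, whenever $x_j\to x$ in $S$, there are $b_j\le_D f(x_j)$ with $b_j\to f(x)$. Problem (P) is called *admissible* if $S$ is closed, $f$ is $D$-lsc and $\ell\circ f$ is bounded below. It is called *convex* if $S$ is convex and $f$ is $D$-convex.

In an admissible problem, $\ell\circ f$ is lower semicontinuous. Moreover, $\{u\in S:(u,y-f(u))\in A\}$ is closed for each $y\in\mathbb R^p$ and each closed set $A$ with $A+(\{0\}\times D)\subset A$.

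Throughout, $\Phi:\mathbb R^n\rightrightarrows\mathbb R^p$ has nonempty compact values, is continuous for the Hausdorff distance, and satisfies
$$\Phi(tv)=t\Phi(v)\quad(t\ge0),\qquad \Phi(v)\subset\operatorname{int}D\quad(v\ne0).$$
The error is $C(u,x)=C(u-x)$, where $C(v):=\Phi(v)+D$. The main example is $\Phi(v)=\|v\|G$ with $G\subset\operatorname{int}D$ nonempty and compact. By compactness, there are $0<a\le b$ such that
$$a\|v\|w\le_D g\le_D b\|v\|w,\qquad\forall v\in\mathbb R^n,\ \forall g\in\Phi(v).\tag{2.1}$$

Let $\mathscr F(D)$ be the family of convex cones $K\subsetneq\mathbb R^p$ with $D\setminus\{0\}\subset\operatorname{int}K$.

**Definition 2.1** ([9, Definitions 3.1, 3.2 and 4.2]). A point $x\in S$ belongs to $\mathrm{QE}(f,S,C)$ if $f(x)-f(u)\notin C(u,x)$ for all $u\in S\setminus\{x\}$. The weak and the Henig proper quasi efficient sets are
$$\mathrm{WQE}(f,S,C):=\mathrm{QE}(f,S,\operatorname{int}C),\qquad \mathrm{HQE}(f,S,C):=\bigcup_{K\in\mathscr F(D)}\mathrm{WQE}(f,S,C+K).$$

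Thus a feasible point $x$ lies outside $\mathrm{WQE}(f,S,\kappa C+K)$ if and only if some $u\in S\setminus\{x\}$ satisfies
$$f(x)-f(u)\in\kappa\Phi(u-x)+\operatorname{int}K.\tag{2.2}$$
Since $\Phi(v)\subset D$, the three solution sets for $\varepsilon C$ increase with $\varepsilon>0$.

We use the dilating cones
$$D_\delta:=\{y\in\mathbb R^p:y+\delta\ell(y)w\in D\},\qquad\delta>0,$$
which are of the type considered in [15]. They are closed, belong to $\mathscr F(D)$, and decrease to $D$ as $\delta\downarrow0$. The functional $\ell$ is positive on $D_\delta\setminus\{0\}$, so its sublevel sets in $D_\delta$ are compact.

For $d\in D\setminus\{0\}$, put
$$T(d):=\operatorname{cl}(D+\mathbb Rd),\qquad N(d):=\{\beta\in D^+:\langle\beta,d\rangle=0\}.$$
These closed convex cones are positive polars of each other, and $T(d)$ is the tangent cone to $D$ at $d$. Since $w\in\operatorname{int}D$,
$$T(d)+\eta w\subset\operatorname{int}D-\mathbb R_+d,\qquad\forall\eta>0.\tag{2.3}$$
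The cone $D$ is called *smooth* if $N(d)$ is a ray for each $d\in\operatorname{bd}D\setminus\{0\}$. Planar cones and Lorentz cones are smooth.

## 3. Two density thresholds

For $m\in\mathbb N$, the errors accumulated along $m$ steps form the set
$$\Phi_m(v):=\Big\{\sum_{i=1}^m g_i:\ g_i\in\Phi(v_i),\ \sum_{i=1}^m v_i=v\Big\}.$$
Put $\Phi_\infty:=\bigcup_m\Phi_m$. By Carathéodory's theorem, $\Phi_\infty=\Phi_{n+p}$. Each $\Phi_m$ has closed graph, because $\ell(\sum g_i)$ bounds all the pairs $(v_i,g_i)$. From (2.1),
$$a\|v\|w\le_D z\quad\text{and}\quad (a/b)\,\ell(z)w\le_D z,\qquad\forall z\in\Phi_\infty(v).\tag{3.1}$$

**Definition 3.1.** For $m\in\mathbb N\cup\{\infty\}$, let
$$\kappa_m(C):=\sup_{d\in D\setminus\{0\}}\ \inf\{\kappa\ge1:\ \kappa\Phi_m(v)\subset\Phi(v)+T(d),\ \forall v\in\mathbb R^n\}.$$

We shall see that $\kappa_\infty(C)$ governs general problems and $\kappa_n(C)$ governs convex problems in $n$ variables.

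**Remark 3.1.** For fixed $d$, the values of $\kappa$ in the infimum form a half-line containing $b/a$. Hence $1\le\kappa_n(C)\le\kappa_\infty(C)\le b/a$. Also, $\kappa_m(\varepsilon C)=\kappa_m(C)$ for all $\varepsilon>0$. The point $d=0$, whose tangent cone is $D$, is excluded on purpose. It would measure the full nonconvexity of $C$, which can be much larger.

Think of $\ell(y)/\|v\|$ as the slope of an improvement $y$ obtained by a displacement $v$. Part (i) of the next lemma excludes a band of slopes, and part (ii) prevents a single step from jumping across that band.

**Lemma 3.1.** *Let $m\in\mathbb N\cup\{\infty\}$ and $\kappa>\kappa_m(C)$. There are $c,R,\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$, the number $M:=c/\delta$ exceeds $R$ and the following assertions hold.*

*(i) If $y\in\kappa\Phi_m(v)+D_\delta$ and $R\|v\|\le\ell(y)<M\|v\|$, then $y\in\operatorname{int}C(v)$.*

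*(ii) If $y\in\kappa\Phi(v-v')+D_\delta$ and $M\|v'\|\le\ell(y)<R\|v\|$, then $y\in\operatorname{int}C(v)$.*

*Proof.* Fix $\kappa'\in(\kappa_m(C),\kappa)$ and put $\eta:=(\kappa-\kappa')a/2$. We claim that there is $R>0$ such that
$$\|v\|=1,\quad y\in\kappa\Phi_m(v)+D,\quad\ell(y)\ge R\quad\Longrightarrow\quad y-\eta w\in C(v).\tag{3.2}$$
Otherwise there are unit vectors $v_j$ and points $y_j=\kappa z_j+t_jd_j$ with $\ell(y_j)\to\infty$ and $y_j-\eta w\notin C(v_j)$, where $z_j\in\Phi_m(v_j)$, $t_j\ge0$, $d_j\in D$ and $\ell(d_j)=1$.

If $\ell(z_j)\ge(b+\eta)b/a$, then (3.1) gives $bw\le_D y_j-\eta w$, and so $y_j-\eta w\in C(v_j)$. Therefore $(z_j)$ is bounded and $t_j\to\infty$. Along a subsequence, $v_j\to v$, $z_j\to z\in\Phi_m(v)$ and $d_j\to d\in D\setminus\{0\}$.

Choose $g\in\Phi(v)$ with $\kappa'z-g\in T(d)$. Since $2\eta w\le_D(\kappa-\kappa')z$, we have $\kappa z-g-\eta w\in T(d)+\eta w$. By (2.3), there is $s\ge0$ such that
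$$\kappa z-g-\eta w+sd\in\operatorname{int}D.$$
Take $g_j\in\Phi(v_j)$ with $g_j\to g$. For large $j$, we have $\kappa z_j-g_j-\eta w+sd_j\in D$ and $t_j\ge s$. Hence $y_j-\eta w\in g_j+D$. This contradiction proves (3.2).

Next, by uniform continuity there is $\rho>0$ with the following property. If $\|v\|=1$, $\|v'\|\le\rho$ and $g'\in\Phi(v-v')$, then some $g\in\Phi(v)$ satisfies $\kappa(g'-g)+\eta w\in D$. As $2\eta w\le_D(\kappa-1)g$, it follows that
$$\|v\|=1,\quad\|v'\|\le\rho\quad\Longrightarrow\quad\kappa\Phi(v-v')-\eta w\subset C(v).\tag{3.3}$$

Put $c:=\eta/2$, and choose $\delta_0$ with $c/\delta_0>\max\{R,R/\rho\}$. In both (i) and (ii) we have $v\neq0$, so we may assume $\|v\|=1$. Write $y=\kappa z+y'$, where $y'\in D_\delta$ and $z$ belongs to $\Phi_m(v)$ or to $\Phi(v-v')$, respectively. Then $\delta\ell(y')\le\delta\ell(y)<c$, so $y+cw\in\kappa z+D$.

In case (i), apply (3.2) to $y+cw$. In case (ii), $\|v'\|<R/M\le\rho$ and (3.3) applies. Either way $y+cw-\eta w\in C(v)$, and thus $y\in C(v)+cw\subset\operatorname{int}C(v)$. □

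## 4. Relationships between quasi efficient and proper quasi efficient solutions

Part (i) of the next theorem is proved by minimizing over an invariant set, in the manner of Ekeland's principle [5]. Part (ii) uses the partition of unity argument of Browder [3]. The number of variables enters through Carathéodory's theorem, much as it does in Greenberg's theorem on majority rules [7].

**Theorem 4.1.** *Let (P) be admissible, and assume that either*

*(i) $\kappa>\kappa_\infty(C)$, or*

*(ii) (P) is convex and $\kappa>\kappa_n(C)$.*

*There are $c,\delta_0>0$, independent of $f$ and $S$, with the following property. For all $x_0\in\mathrm{WQE}(f,S,C)$ and $\delta\in(0,\delta_0]$, there is $x_\delta\in\mathrm{WQE}(f,S,\kappa C+D_\delta)$ such that*
$$c\,\|x_\delta-x_0\|\le\delta\,\ell(f(x_0)-f(x_\delta))\le\delta\big(\ell(f(x_0))-\inf_S\ell\circ f\big).\tag{4.1}$$
*In particular,*
$$\mathrm{WQE}(f,S,C)\subset\operatorname{cl}\mathrm{HQE}(f,S,\kappa C).\tag{4.2}$$

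*Proof.* Translate so that $x_0=0$, and put $Y(u):=f(0)-f(u)$. Then
$$Y(u)\notin\operatorname{int}C(u),\qquad\forall u\in S\setminus\{0\}.\tag{4.3}$$
Take the constants of Lemma 3.1, with $m=\infty$ in case (i) and $m=n$ in case (ii). The set
$$W:=\{u\in S:\ell(Y(u))\ge M\|u\|\}$$
is compact and contains $0$. It suffices to find a point of $\mathrm{WQE}(f,S,\kappa C+D_\delta)$ in $W$.

(i) The graph of $\kappa\Phi_\infty+D_\delta$ is closed, since $\ell$ bounds both summands. Hence
$$W':=\{u\in W:Y(u)\in\kappa\Phi_\infty(u)+D_\delta\}$$
is compact, and it contains $0$. Let $x$ minimize $\ell\circ f$ on $W'$.

Suppose that some $u\in S\setminus\{x\}$ satisfies $f(x)-f(u)\in\kappa\Phi(u-x)+D_\delta$. Add $Y(x)$, which belongs to $\kappa\Phi_\infty(x)+D_\delta\subset D_\delta$. We obtain
$$Y(u)\in\kappa\Phi_\infty(u)+D_\delta,\qquad Y(u)\in\kappa\Phi(u-x)+D_\delta,\qquad\ell(Y(u))>\ell(Y(x))\ge M\|x\|.$$
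By minimality, $u\notin W'$, and therefore $\ell(Y(u))<M\|u\|$. If $\ell(Y(u))\ge R\|u\|$, then Lemma 3.1(i) contradicts (4.3). Otherwise Lemma 3.1(ii), with $v'=x$, contradicts (4.3). Thus $x$ is the required point.

(ii) The set $X:=\{u\in S:\ell(Y(u))\ge R\|u\|\}$ is convex and contains $0$. For $u\in S$, let
$$O_u:=\{x\in S:f(x)-f(u)\in\kappa\Phi(u-x)+\operatorname{int}D_\delta\}.$$
This set is open in $S$, because $f$ is $D$-lsc and $\Phi$ is continuous. Suppose, for a contradiction, that each $x\in W$ belongs to some $O_u$.

We claim that $u$ can be chosen in $X$. If $x=0$, then $u\in X$ by (4.3) and Lemma 3.1(ii) with $v'=0$. If $x\ne0$, put $u_t:=x+t(u-x)$ for $t\in(0,1]$. Convexity of $f$ and homogeneity of $\Phi$ give $x\in O_{u_t}$. Moreover, $\ell(Y(u_t))\ge\ell(Y(x))\ge M\|x\|>R\|u_t\|$ for small $t$. This proves the claim.

By compactness, $W$ is covered by sets $O_j:=O_{u_j}$ with $u_1,\dots,u_N\in X$. Put $u_0:=0$ and $O_0:=S\setminus W$. On $\operatorname{conv}\{u_0,\dots,u_N\}\subset X$, take a continuous partition of unity $(\psi_j)$ subordinate to $O_0,\dots,O_N$. Brouwer's theorem gives a point
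$$x=\sum_{j=0}^N\alpha_ju_j\in X,\qquad\alpha_j:=\psi_j(x).$$
Notice that $x\in O_j$ whenever $\alpha_j>0$.

If $\alpha_0=0$, then $\ell(f(x))\le\sum_j\alpha_j\ell(f(u_j))<\ell(f(x))$, which is impossible. So $\alpha_0>0$ and $x\in X\setminus W$, that is,
$$R\|x\|\le\ell(Y(x))<M\|x\|.\tag{4.4}$$
Furthermore, $x=\sum_{j\ge1}(\alpha_j/\alpha_0)(u_j-x)$. By Carathéodory's theorem for cones,
$$x=\sum_{j\in I}\gamma_j(u_j-x),\qquad\gamma_j>0,\quad I\subset\{j\ge1:\alpha_j>0\},\quad|I|\le n.$$
Thus $(1+\sum_I\gamma_j)x=u_0+\sum_I\gamma_ju_j$, and the convexity of $f$ yields
$$Y(x)\in\sum_{j\in I}\gamma_j(f(x)-f(u_j))+D\subset\kappa\Phi_n(x)+D_\delta.$$
Together with (4.4) and Lemma 3.1(i), this contradicts (4.3). □

The next examples show that neither threshold can be lowered, for any error in our class. They exclude even the smaller set $\mathrm{QE}(f,S,C)$ from the inclusion (4.2).

**Theorem 4.2.** *Let $\alpha\in(0,1)$. In each of the following cases, there is a problem (P) with $S$ compact and $f$ Hölder continuous of order $\alpha$ such that*
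$$0\in\mathrm{QE}(f,S,C)\setminus\operatorname{cl}\mathrm{HQE}(f,S,\kappa C).\tag{4.5}$$

*(i) $1\le\kappa<\kappa_\infty(C)$. Here $S$ can be a Lipschitz arc.*

*(ii) $1\le\kappa<\kappa_n(C)$. Here $S$ can be a simplex and (P) can be convex.*

*Proof.* For $d\in D\setminus\{0\}$, the set
$$U:=\{(v,y):y\notin\Phi(v)+T(d)\}$$
is open. It is invariant under positive scalings, under addition of multiples of $(0,d)$, and under subtraction of elements of $\{0\}\times D$. By hypothesis, we can choose $d$ and pairs $(v_i,g_i)\in\operatorname{gph}\Phi$, $1\le i\le N$, such that
$$(v,\kappa z)\in U,\qquad\text{where }(v,z):=\sum_{i=1}^N(v_i,g_i).\tag{4.6}$$
In case (ii) we can take $N=n$.

We shall construct a compact set $S$ containing $0$ as a nonisolated point, and Lipschitz functions $\sigma:S\to[0,1]$ and $Z:S\to\mathbb R^p$ vanishing at $0$, with these properties:

(a) For $x\in S\setminus\{0\}$, we have $(x,\kappa Z(x))\in U$ and $\|x\|\le L\sigma(x)$, where $L$ is a constant.

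(b) If $0<\sigma(x)<1$, then some $u\in S$ satisfies $\sigma(u)>\sigma(x)$ and $Z(u)-Z(x)\in\Phi(u-x)$.

Given these data, define
$$f(x):=-\kappa Z(x)-\sigma(x)^\alpha d.$$
By (a), $(x,f(0)-f(x))\in U$ for all $x\in S\setminus\{0\}$. Hence $0\in\mathrm{QE}(f,S,C)$.

Let $K\in\mathscr F(D)$, so that $d\in\operatorname{int}K$. If $0<\sigma(x)<1$, then the point $u$ in (b) satisfies (2.2). For $x=0$, take $u_j\to0$ in $S\setminus\{0\}$ and $h_j\in\Phi(u_j)$. Since $Z(u_j)$ and $h_j$ are $O(\sigma(u_j))$,
$$\frac{f(0)-f(u_j)-\kappa h_j}{\sigma(u_j)^\alpha}\to d,$$
and (2.2) holds for large $j$. Therefore $\mathrm{HQE}(f,S,\kappa C)\subset\{x\in S:\sigma(x)=1\}$, which gives (4.5). It remains to construct the data.

(i) Choose a family satisfying (4.6) with $N$ minimal. Suppose that $\sum c_iv_i=0$, where $c_i\ge0$ and $\max c_i=1$. Then the pairs $(1-c_i)(v_i,g_i)$ still satisfy (4.6), and one of them is zero, contrary to minimality. So $0\notin\operatorname{conv}\{v_i\}$, and some $\mu\in\mathbb R^n$ satisfies $\langle\mu,v_i\rangle>0$ for all $i$.

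Fix $\theta\in(0,1)$, and split each interval $[\theta^{j+1},\theta^j]$, $j\ge0$, into $N$ equal parts. Let $P=(P_1,P_2):[0,1]\to\mathbb R^n\times\mathbb R^p$ be the Lipschitz path with $P(0)=0$ and velocity $N(v_i,g_i)$ on each $i$-th part. Then $P(\theta^j)=\theta^j(v,z)$, and so
$$\|P(t)/t-(v,z)\|\le L'(1-\theta)/\theta,\qquad\forall t\in(0,1],$$
with $L'$ independent of $\theta$. For $\theta$ close to $1$, it follows that $(P_1(t),\kappa P_2(t))\in U$ for all $t\in(0,1]$.

The derivative of $\langle\mu,P_1\rangle$ is bounded below by a positive constant, so $P_1$ is bi-Lipschitz. Put $S:=P_1([0,1])$, $\sigma:=P_1^{-1}$ and $Z:=P_2\circ\sigma$. Then (a) holds, and (b) follows by moving forward along an affine piece of the path.

(ii) Since $U$ is open and $\Phi$ is continuous, a small perturbation makes $v_1,\dots,v_n$ a basis of $\mathbb R^n$. For $x=\sum\xi_iv_i$, put $\sigma(x):=\frac1n\sum\xi_i$ and $Z(x):=\sum\xi_ig_i$. For $\tau>0$, let
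$$S:=\{x:\ \sigma(x)\le1,\ \ \xi_i\le(1+\tau)\sigma(x)\ \ \forall i\}.$$
The last $n$ inequalities imply $\sigma(x)\ge0$ and $|\xi_i-\sigma(x)|\le n\tau\sigma(x)$. Thus $S$ is a simplex with vertex $0$, and (a) follows from (4.6) when $\tau$ is small.

If $0<\sigma(x)<1$, choose $i$ with $\xi_i\le\sigma(x)$. For small $t>0$, the point $u=x+tv_i$ belongs to $S$ and satisfies (b). Finally, $f$ is $D$-convex, because $Z$ is linear and $\sigma^\alpha$ is concave. □

**Corollary 4.1.** *The following statements are equivalent.*

*(i) $\kappa_\infty(C)=1$.*

*(ii) In every admissible problem, $\mathrm{WQE}(f,S,\varepsilon C)\subset\operatorname{cl}\mathrm{HQE}(f,S,\varepsilon C)$ for all but countably many $\varepsilon>0$.*

*The same equivalence holds for $\kappa_n(C)$ and convex admissible problems.*

*Proof.* Assume (i). If the inclusion fails at $\varepsilon$, then some open ball with rational center and radius meets $\mathrm{WQE}(f,S,\varepsilon C)$ and misses $\mathrm{HQE}(f,S,\varepsilon C)$. By Theorem 4.1 applied to $\varepsilon C$, this ball meets $\mathrm{HQE}(f,S,\varepsilon'C)$ for every $\varepsilon'>\varepsilon$. So each ball accounts for at most one $\varepsilon$.

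If (i) fails, take $1<\kappa<\kappa_\infty(C)$. By monotonicity, the problem in Theorem 4.2 violates the inclusion for every $\varepsilon\in[1,\kappa]$. The convex case is identical. □

**Remark 4.1.** (i) The rate in (4.1) is optimal. Suppose that $\ell(f(x_0)-f(u))\le L\|u-x_0\|^\alpha$ on $S$, with $0<\alpha<1$. Then (4.1) gives
$$\|x_\delta-x_0\|\le(L\delta/c)^{1/(1-\alpha)}.$$
Conversely, take $\|v\|=1$ and $d\in\operatorname{bd}D$ with $\ell(d)=1$. Consider the convex problem $f(tv)=-t^\alpha d$, $t\in[0,1]$, for which $0$ is quasi efficient. If $\delta\le1$, $g\in\Phi(v)$ and $\delta s>2\kappa b$, then (2.1) gives $sd-\kappa g\in\operatorname{int}D_\delta$. Taking difference quotients as $s$, we see that $tv\notin\mathrm{WQE}(f,S,\kappa C+D_\delta)$ whenever $t<\min\{1,(\alpha\delta/(2\kappa b))^{1/(1-\alpha)}\}$.

(ii) For $\kappa>1$, Theorem 4.2 cannot hold with $\alpha=1$. Indeed, suppose that $x_0\in\mathrm{WQE}(f,S,C)$ and $\ell\circ f$ is $L$-Lipschitz. If (2.2) held at $x_0$ with $K=D_\delta$, then
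$$f(x_0)-f(u)\in C(u-x_0)+((\kappa-1)a-\delta L)\|u-x_0\|w.$$
This is impossible for small $\delta$, so $x_0\in\mathrm{HQE}(f,S,\kappa C)$.

(iii) For quadratic errors there may be no valid factor at all. Take $f(x)=(x,\|x\|_2^2)$, $S=\mathbb R^n_+$ and $D=\mathbb R^{n+1}_+$ as in [9, Example 4.1], with $n\ge2$. Use the error $\|u-x\|_2^2\,q+D$, where $q\in\operatorname{int}D$. Every point of $\operatorname{bd}S$ is quasi efficient. Testing $u=(1-t)x$ for small $t>0$ shows that only $0$ is Henig proper quasi efficient, for every multiple of the error.

Theorems 4.1 and 4.2 leave open the case in which $\kappa$ equals the threshold, and we do not settle it for every $C$. The next result shows that both outcomes occur. Its first part adapts Henig's argument [13].

**Proposition 4.1.** *(i) If $C$ has convex graph, then $\mathrm{QE}(f,S,C)\subset\operatorname{cl}\mathrm{HQE}(f,S,C)$ in every admissible problem.*

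*(ii) Let $\Phi(v)=\|v\|G$, where $G\subset\operatorname{int}D$ is finite and $G+D$ is not convex. There is a Lipschitz problem on a segment $S$ such that $\mathrm{QE}(f,S,C)=S$ and $\mathrm{HQE}(f,S,C)$ is a single endpoint.*

*Proof.* (i) Here $\Phi_\infty(v)\subset C(v)$ for all $v$. Translate so that the given quasi efficient point is $0$, and define $Y$ as before. The sets
$$W_\delta:=\{u\in S:Y(u)\in\Phi_\infty(u)+D_\delta\}$$
contain $0$ and are nested. They are compact, since $a\|u\|\le\ell(Y(u))$ on $W_\delta$. A minimizer $x_\delta$ of $\ell\circ f$ on $W_\delta$ belongs to $\mathrm{QE}(f,S,C+D_\delta)$, because any point dominating it would lie in $W_\delta$ and have a smaller value.

If $u\in\bigcap_\delta W_\delta$, the summands representing $Y(u)$ stay bounded as $\delta\downarrow0$. In the limit, $Y(u)\in\Phi_\infty(u)+D\subset C(u)$, and so $u=0$. Hence $x_\delta\to0$.

(ii) Put $F:=G+D$. Choose a segment with endpoints in $F$ that is not contained in $F$. It is not parallel to $w$. As $G$ is finite and $F$ is closed, a small translation in the direction $w$ preserves these properties and makes the segment miss $G$. A suitable subsegment then has endpoints $y_1,y_2\in F\setminus G\subset G+(D\setminus\{0\})$, and all its other points lie outside $F$.

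Consider the complete metric space of nondecreasing $1$-Lipschitz functions $\Theta$ on $[0,1]$ with $\Theta(0)=0$, under the uniform distance. Write $\theta(t,t'):=(\Theta(t')-\Theta(t))/(t'-t)$. Each of the following conditions defines an open dense set.

- For fixed rationals $t<t'$, we have $0<\theta(t,t')<1$. Density follows by taking convex combinations with the function $t\mapsto t/2$.
- For fixed $j\ge2$, each $t\in[0,1-1/j]$ admits $t'>t$ with $\theta(t,t')\notin[1/j,1-1/j]$. Openness follows from the compactness of $[0,1-1/j]$. The set is dense because it contains the piecewise affine functions with slopes $0$ and $1$.

By Baire's theorem, some $\Theta$ satisfies all these conditions. In particular, $0<\theta(t,t')<1$ for all real $t<t'$ in $[0,1]$.

Fix $\|v\|=1$, let $S:=[0,1]v$, and define $f(tv):=-\Theta(t)y_1-(t-\Theta(t))y_2$. For $t<t'$,
$$\frac{f(tv)-f(t'v)}{t'-t}=\theta(t,t')y_1+(1-\theta(t,t'))y_2\in\operatorname{int}D\setminus F.$$
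Hence $\mathrm{QE}(f,S,C)=S$ and $v\in\mathrm{HQE}(f,S,C)$. For $t<1$, these quotients come arbitrarily close to $\{y_1,y_2\}$. For every $K\in\mathscr F(D)$, both $y_1$ and $y_2$ lie in the open set $G+\operatorname{int}K$. Thus $tv\notin\mathrm{HQE}(f,S,C)$. □

## 5. Optimal factors for an ordering cone

From now on, $\Phi(v)=\|v\|G$, and we write $\kappa_m(G)$ for $\kappa_m(C)$. Let $\operatorname{conv}_mG$ be the set of convex combinations of at most $m$ points of $G$. The triangle inequality gives
$$\|v\|\operatorname{conv}_mG\subset\Phi_m(v)\subset\|v\|\operatorname{conv}_mG+D.$$
Therefore
$$\kappa_m(G)=\sup_{d\in\operatorname{bd}D\setminus\{0\}}\ \inf\{\kappa\ge1:\kappa\operatorname{conv}_mG\subset G+T(d)\}.\tag{5.1}$$
Denote by $\kappa_m^*(D)$ the supremum of $\kappa_m(G)$ over all nonempty compact sets $G\subset\operatorname{int}D$.

The Minkowski asymmetry of a nonempty compact convex set $B$ is
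$$s(B):=\min\{s\ge0:\ (1+s)\varphi-B\subset sB\ \text{ for some }\varphi\in B\}.$$
It is classical that $s(B)\le\dim B$ (see [8]). For $d\in\operatorname{bd}D\setminus\{0\}$ and $e\in\operatorname{int}D$, the set
$$B(d,e):=\{\beta\in N(d):\langle\beta,e\rangle=1\}$$
is a compact base of the face $N(d)$, of dimension at most $p-2$. A dual description of $1+s(B)$ similar to the one used below appears, in a different setting, in [17].

**Theorem 5.1.** *Let $m\in\mathbb N\cup\{\infty\}$.*

*(i) We have*
$$\kappa_\infty^*(D)=1+\sup\{s(B(d,e)):\ d\in\operatorname{bd}D\setminus\{0\},\ e\in\operatorname{int}D\}\le p-1.$$
*If $\kappa^*_\infty(D)>1$, then $\kappa_\infty(G)<\kappa_\infty^*(D)$ for every $G$.*

*(ii) If $2\le m<\infty$, then $\kappa_m(G)<m$ for every $G$.*

*(iii) If some $N(d)$ has a chain of exposed faces $\{0\}=N_0\subsetneq N_1\subsetneq\dots\subsetneq N_r=N(d)$, then $\kappa_m^*(D)\ge\min\{m,r\}$.*

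*Proof.* For a given $G$, compactness provides $\gamma\in(0,1]$ such that $\gamma e\le_D e'$ for all $e,e'\in\operatorname{conv}G$.

(i) Let $s^*$ denote the supremum in the statement. Take $e\in\operatorname{conv}G$ and $d\in\operatorname{bd}D\setminus\{0\}$. Put $B:=B(d,e)$ and $s:=s(B)$, and let $\varphi\in B$ realize the minimum. Since $\langle\varphi,e\rangle=1$, some $g\in G$ satisfies $\langle\varphi,g\rangle\le1$. Every $\beta\in B$ has the form $(1+s)\varphi-s\beta'$ with $\beta'\in B$, and so
$$\langle\beta,g\rangle\le1+s-s\gamma\le1+(1-\gamma)s^*.$$
Thus $(1+(1-\gamma)s^*)e-g\in T(d)$. By (5.1), $\kappa_\infty(G)\le1+(1-\gamma)s^*$. This gives the upper bound and the strict inequality.

Conversely, fix $B=B(d,e)$ and numbers $1\le\kappa<\kappa'<1+s(B)$. Put
$$A:=\{g\in D:\max_{\beta\in B}\langle\beta,g\rangle\ge\kappa'\}.$$
We claim that $e\in\operatorname{cl}(\operatorname{conv}A+T(d))$. If not, separation gives $\varphi\in B$ with $\langle\varphi,g\rangle>1$ for all $g\in A$. By homogeneity, $\langle\beta,g\rangle\le\kappa'\langle\varphi,g\rangle$ for all $g\in D$ and $\beta\in B$. So $\kappa'\varphi-\beta\in N(d)$, and evaluating at $e$ shows that $\kappa'\varphi-\beta\in(\kappa'-1)B$. This contradicts $\kappa'-1<s(B)$.

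Choose $\xi>0$ with $\kappa(1+2\xi)<\kappa'$. As $e\in\operatorname{int}T(d)$, the claim gives
$$(1+\xi)e\in\sum_i\alpha_ig_i+T(d)$$
for a finite convex combination of points $g_i\in A$. Let $G:=\{g_i+\xi e\}_i\subset\operatorname{int}D$ and $\bar g:=\sum_i\alpha_ig_i+\xi e\in\operatorname{conv}G$. Then $\langle\beta,\kappa\bar g\rangle\le\kappa(1+2\xi)<\kappa'$ for all $\beta\in B$. By the definition of $A$, we get $\kappa\bar g\notin G+T(d)$. Hence $\kappa_\infty(G)\ge\kappa$.

(ii) In a convex combination $e$ of at most $m$ points of $G$, some point $g$ has weight at least $1/m$. So $\frac{1+(m-1)\gamma}{m}\,g\le_D e$, and $\kappa_m(G)\le m/(1+(m-1)\gamma)<m$.

(iii) By deleting intermediate faces, we may assume $r\le m$. For $j=1,\dots,r$, choose $e_j\in T(d)$ with
$$N_{j-1}=\{\beta\in N(d):\langle\beta,e_j\rangle=0\},$$
and choose $\beta_j\in N_j\setminus N_{j-1}$. Then $\langle\beta_j,e_j\rangle>0$, while $\langle\beta_j,e_i\rangle=0$ for $i>j$.

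For $t>0$, (2.3) provides numbers $s_j\ge0$ such that $g_j:=t^je_j+w+s_jd\in\operatorname{int}D$. Put $G:=\{g_1,\dots,g_r\}$ and $\bar g:=\frac1r\sum_jg_j$. If $\kappa\bar g\in g_j+T(d)$, then
$$\kappa\ge\frac{\langle\beta_j,g_j\rangle}{\langle\beta_j,\bar g\rangle}.$$
For each $j$, the right-hand side tends to $r$ as $t\to\infty$. The result follows from (5.1). □

**Corollary 5.1.** *Let $m\in\mathbb N\cup\{\infty\}$.*

*(i) If $D$ is smooth, then $\kappa_m^*(D)=1$. Otherwise, $\kappa_m^*(D)\ge2$ for $m\ge2$.*

*(ii) If $D$ is polyhedral, then $\kappa_m^*(D)=\min\{m,p-1\}$.*

*(iii) If $D$ is the cone of positive semidefinite real symmetric matrices of order $k\ge2$, then $\kappa_m^*(D)=\min\{m,k-1\}$.*

*Proof.* Recall that $\kappa_1^*(D)=1$ and $\kappa_m^*(D)\le\kappa_\infty^*(D)$.

(i) If $D$ is smooth, each $B(d,e)$ is a point. Otherwise, some $N(d)$ has dimension at least two. It then has a nonzero proper exposed face, and Theorem 5.1(iii) applies with $r=2$.

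(ii) If $d$ spans an extreme ray of $D$, then $N(d)$ is a polyhedral cone of dimension $p-1$. It has a chain of exposed faces with $r=p-1$. The three parts of Theorem 5.1 now give the formula.

(iii) The face $N(d)$ is isomorphic to the semidefinite cone of order $r=k-\operatorname{rank}d\le k-1$. After a congruence, $B(d,e)$ consists of the matrices of trace one in that cone. Taking $\varphi=I/r$ gives $s(B(d,e))\le r-1$. If $\operatorname{rank}d=1$, a flag of subspaces of $\ker d$ gives a chain of exposed faces with $r=k-1$. Theorem 5.1 completes the proof. □

For polyhedral cones with $p\ge3$, the strict inequalities in Theorem 5.1 also decide the endpoint. Together with Theorems 4.1 and 4.2, they give the following statement.

**Corollary 5.2.** *Let $D$ be polyhedral, $p\ge3$ and $\kappa\ge1$. Inclusion (4.2) holds for all nonempty compact $G\subset\operatorname{int}D$ and all admissible problems if and only if $\kappa\ge p-1$. For $n\ge2$, it holds for all such $G$ and all convex admissible problems in $n$ variables if and only if $\kappa\ge\min\{n,p-1\}$.*

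For smooth cones, and hence for two objectives, every factor $\kappa>1$ works, and density without enlargement fails for at most countably many precisions. Proposition 4.1(ii) shows that exceptional precisions can exist. We finish with a three-objective problem that has an interval of them.

**Example 5.1.** Consider $D=\mathbb R^3_+$, the norm $\|x\|=|x_1|+|x_2|$ on $\mathbb R^2$, and $G=\{(7,1,1),(1,7,1)\}$. We have $\frac74\operatorname{conv}G\subset G+D$. Testing the midpoint of $G$ with $d=(0,0,1)$ in (5.1) gives $\kappa_2(G)=\kappa_\infty(G)=7/4$. Define the convex problem
$$S=\{x\in\mathbb R^2:\ x_1\le2x_2,\ x_2\le2x_1,\ x_1+x_2\le1\},$$
$$f(x)=-\big(7x_1+x_2,\ \ x_1+7x_2,\ \ x_1+x_2+\sqrt{x_1+x_2}\big).$$

On $S$, the first two components of $f(0)-f(x)$ are at most $5\|x\|$. So $0\in\mathrm{QE}(f,S,\varepsilon C)$ for $\varepsilon>5/7$.

At each $x\in S$ with $0<x_1+x_2<1$, one of the two coordinates can be increased within $S$. The argument of Theorem 4.2, with $\sigma(x)=x_1+x_2$, then shows that
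$$\mathrm{HQE}(f,S,\varepsilon C)\subset\{x\in S:x_1+x_2=1\},\qquad\forall\varepsilon\in(0,1].$$
Thus, for every $\varepsilon\in(5/7,1]$, the quasi efficient solution $0$ is at distance at least one from all the inner approximations in [9, Theorem 4.3].
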